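# The Uncertainty Principle for Logit-Response under Churn

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shah and Shin proved that their modified logit-response keeps a symmetric potential game within $\varepsilon$ of its maximum potential, provided that players join and leave at a rate below $\exp(-\Theta(\varepsilon^{-1}\log\varepsilon^{-1}))$. They interpreted this as an uncertainty principle, although their condition is only sufficient.

We ask whether there really is such a principle, and find that the answer depends on the number $s$ of strategies. For a large population with rationality $\beta$ and churn rate $\rho$, the worst-case long-run loss is
$$\Theta\Big(\min\Big\{1,\ \frac{\log(2+\beta)}{\beta}+\rho\,\beta^{s-3}\Big\}\Big).$$
Thus rationality suppresses the effect of churn when $s=2$, leaves it unchanged when $s=3$, and amplifies it when $s\ge4$. For $s\ge3$ the largest tolerable churn rate is $\Theta(\varepsilon^{s-2}/\log^{s-3}(1/\varepsilon))$. The upper bound uses a level-set inequality in place of mixing times. The lower bound uses potentials shaped like space-filling mazes.

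**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Markov processes

**General Terms:** Performance, Theory

**Keywords:** Logit-response, potential game, churn, reflected diffusion

## 1. INTRODUCTION

Logit-response [6] is a standard model of agents who are mostly, but not perfectly, rational. In a potential game it favors the maximizers of the potential, and it does so more strongly as the rationality parameter $\beta$ grows. In a network, however, the agents do not stay forever. Their arrivals and departures, called *churn*, keep disturbing the state that learning has reached.

Shah and Shin [15] studied this situation for symmetric potential games. They modified logit-response so that players of unpopular strategies revise more often. They then showed that the expected potential stays within $\varepsilon$ of its maximum if $\beta=\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$ and the churn rate is $O(\varepsilon^2e^{-4\beta})$. The form of this condition suggests that accuracy needs rationality, while rationality makes a population fragile.

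A sufficient condition cannot show that the second effect exists. One might expect the opposite, since more rational players correct a disturbance faster. In this paper we ask: *does rationality make the modified logit-response more or less vulnerable to churn, and what is the exact trade-off?*

### 1.1 Related Work

Borowski and Marden [7, Theorem 2] extended the guarantee of [15] to several populations, with the same dependence $\varepsilon^2e^{-4\beta}$. Maddux, Ouhamma and Kamgarpour [12] bounded the effect of perturbations on log-linear learning, with constants that are also exponential in $\beta$. All these arguments compare the perturbation with a mixing rate. We know of no polynomial guarantee for this mechanism under churn, and of no lower bound.

Lykouris, Syrgkanis and Tardos [11] allow high turnover for no-regret learners, but their benchmark is the price of anarchy rather than the maximum potential. Balcan, Blum and Mansour [3] showed that small perturbations can accumulate under best-response dynamics.

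The closest mathematical precedent is due to O'Cinneide [13]; see also [20]. If the off-diagonal transition probabilities of an $M$-state chain change by factors of at most $e^{\eta}$, then its stationary probabilities change by factors of at most $e^{O(M\eta)}$. With $n$ players, $M$ has order $n^{s-1}$ and churn corresponds to $\eta$ of order $\rho/n$. This suggests a distortion of $\exp(O(\rho n^{s-2}))$, which diverges with $n$ when $s\geq3$. We show that $n$ can be replaced by $\beta$, and that the resulting bound is sharp.

Our level-set argument localizes the method of Talenti [18]. Our mazes borrow from Osgood's curve of positive area [14] and from Whitney's function that is nonconstant on an arc of critical points [21].

### 1.2 Our Contributions

First, we determine the worst-case long-run loss up to constant factors, for every $s$, $\beta$ and churn rate. Second, for $s\ge4$ we give a single game in which any positive churn rate defeats all sufficiently rational populations. This cannot happen in congestion games. Third, for the guarantee at every late time considered in [15], we improve the exponentially small churn rate to a polynomial one.

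The exponent has a simple interpretation. In a large population, churn acts as a force of size $\rho$ on the vector of strategy shares. Players of rationality $\beta$ are confined by walls in the potential of thickness about $1/\beta$. Such walls can enclose a corridor of length $\beta^{s-2}$. Along it the force does work $\rho\beta^{s-2}$, which offsets a potential difference of $\rho\beta^{s-3}$.

**Organization.** Section 2 describes the model and Section 3 states the results. Section 4 develops the diffusion limit and the level-set inequality. Sections 5, 6 and 7 prove the theorems.

## 2. SETUP

### 2.1 Game and Learning Mechanism

Fix $s\ge2$ and put $d=s-1$. The shares of players using each strategy form a point of
$$\Psi=\{x\in\mathbb R_+^s:\ \textstyle\sum_i x_i=1\}.$$
Gradients, closed balls $B(x,z)$ and Lebesgue measure are taken in the $d$-dimensional Euclidean affine hull of $\Psi$. The letters $c,C$ denote positive constants that depend only on $s$.

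A universal symmetric potential game [15] has one potential $P:\Psi\to\mathbb R$ for all population sizes. We call $P$ *admissible* if it is $C^1$ and $|\nabla P|\le1$, and we write $P^*=\max P$. The bound $1$ is a normalization. For Lipschitz constant $\lambda$, replace $\beta$ by $\lambda\beta$ and multiply all losses by $\lambda$.

Under the *modified logit-response* with parameters $\alpha,\beta>0$, each player of strategy $i$ revises at rate $\alpha/x_i$. When there are $n$ players, she moves to strategy $j$ with probability
$$p_{ij}(x)\ \propto\ \exp\big(\beta P(x+(e_j-e_i)/n)\big).$$

### 2.2 Churn and Loss

**DEFINITION 1 (SCENARIO).** *A scenario consists of an initial state, a deterministic population size $n(t)$, and a churn rule. The function $n(t)$ changes by $\pm1$ at times at least $\Lambda$ apart. The rule selects each departing player and each newcomer's initial strategy. It may be randomized and may depend on the past. The churn rate is $\rho=1/(\alpha\Lambda)$.*

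The shares move on a time scale proportional to $n$. We therefore use the *intrinsic time* $\tau=\alpha\int_0^t dt'/n(t')$, and write $X_\tau$ for the shares at intrinsic time $\tau$. If $n(t)$ stays in $[N,2N]$, intrinsic and ordinary time averages of the loss agree within a factor of two.

**DEFINITION 2 (LOSS).** *Let*
$$\mathrm{Loss}(P,\beta,\rho)=\lim_{N\to\infty}\ \sup\ \limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,[P^*-P(X_\tau)]\,d\tau,$$
*where the supremum is over scenarios of churn rate $\rho$ with $n(\cdot)\ge N$. Let $\mathrm{Loss}(\beta,\rho)$ be the supremum of this quantity over admissible $P$.*

## 3. MAIN RESULTS

### 3.1 The Exact Trade-off

**THEOREM 1.** *For all $\beta,\rho>0$, with implied constants depending only on $s$,*
$$\mathrm{Loss}(\beta,\rho)=\Theta\Big(\min\Big\{1,\ \frac{\log(2+\beta)}{\beta}+\rho\,\beta^{s-3}\Big\}\Big).$$

A loss of at most $\varepsilon$ requires $\beta=\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$ and $\rho=O(\varepsilon\beta^{3-s})$. With suitable constants these conditions also suffice. This gives the following.

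**COROLLARY 2.** *For small $\varepsilon$, let $\rho^*(\varepsilon)$ be the supremum of the rates $\rho$ such that $\mathrm{Loss}(\beta,\rho)\le\varepsilon$ for some $\beta$. Then $\rho^*(\varepsilon)=\infty$ for $s=2$, and*
$$\rho^*(\varepsilon)=\Theta\Big(\frac{\varepsilon^{s-2}}{\log^{s-3}(1/\varepsilon)}\Big)\qquad\text{for } s\ge3 .$$

So an uncertainty principle holds exactly when $s\ge3$. The churn in the lower bound is mild. The population alternates between two sizes, a uniformly random player leaves, and each newcomer draws her strategy from a distribution that depends continuously on the current shares.

The worst potential in Theorem 1 depends on $\beta$. For $s\ge4$ the harm done by rationality is also visible in one fixed game.

**THEOREM 3.** *(a) If $s\ge4$, there is an admissible $P$ such that $\liminf_{\beta\to\infty}\mathrm{Loss}(P,\beta,\rho)\ge c$ for every $\rho>0$.*

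*(b) For every $s$, if $P$ is admissible and concave, then $\mathrm{Loss}(P,\beta,\rho)\le(s-1+2\rho)/\beta$.*

For small $\rho$, Theorem 1 shows that moderately rational players nearly optimize the game in (a), although very rational players do not. Part (b) applies to congestion games with continuous nondecreasing delays. These games have no uncertainty principle.

### 3.2 A Guarantee at Every Late Time

**THEOREM 4.** *Let $P$ be admissible, $\beta\ge2$ and $\rho\le c\beta^{-s}$. There are $T_0,N_0$, depending on $P,\beta,\rho$, such that every scenario with $n(\cdot)\ge N_0$ satisfies*
$$\mathbb E\,[P^*-P(X_\tau)]\le C\,\frac{\log\beta}{\beta}\qquad\text{for all }\tau\ge T_0 .$$

Since $n(t)\le n(0)+1+t/\Lambda$, intrinsic time $T_0$ is reached in ordinary time $O(n(0))$. Hence a churn rate of $c(\varepsilon/\log\varepsilon^{-1})^s$ suffices for the conclusion of [15, Theorem 4]. Unlike [15], we assume that $P$ is $C^1$, and our $N_0$ is not explicit.

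## 4. PRELIMINARIES

Write $V=\beta P$ and $r=\sqrt2\rho$. Let $\pi$ be the probability measure on $\Psi$ with density proportional to $e^V$. All norms $\|\cdot\|_p$ refer to $\pi$. Let $\bar x$ be the center of $\Psi$, and let $R=1/(6s)$.

Let $\mathcal G=\Delta+\nabla V\cdot\nabla$ be the Neumann operator associated with the form $\int|\nabla f|^2d\pi$ on $H^1=H^1(\Psi)$. Its spectrum is discrete. Let $\mathcal F$ be the span of its eigenfunctions, which is dense in $H^1$.

### 4.1 The Large-Population Limit

**DEFINITION 3.** *A perturbed diffusion is a continuous process in $\Psi$ of the form*
$$Y_\tau=Y_0+\sqrt2\,W_\tau+\int_0^\tau\big(\nabla V(Y_\xi)+u_\xi\big)\,d\xi+\Phi_\tau .$$
*Here $W$ is a Brownian motion and $u$ is progressively measurable with $|u|\le r$. The process $\Phi$ is normal reflection: it has locally bounded variation, and $(Y-y)\cdot d\Phi\le0$ for every continuous path $y$ in $\Psi$.*

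**DEFINITION 4.** *A steering field is a continuous vector field $u$ on $\Psi$, supported in $B(\bar x,3R)$, with $|u|\le\rho/(4s)$. In its steering scenario, $n(t)$ switches between $N$ and $N+1$ every $\Lambda$ time units. Departing players are chosen uniformly. In state $x$, a newcomer picks strategy $j$ with probability $x_j+2u_j(x)/\rho$.*

These numbers are probabilities, because $\sum_ju_j=0$ and $x_j\ge1/(2s)$ on $B(\bar x,3R)$.

**LEMMA 5.** *Take scenarios with $n(\cdot)\ge N_k\to\infty$, and times $\tau_k$ independent of the corresponding processes $X^k$. A subsequence of $(X^k_{\tau_k+\tau})_{\tau\ge0}$ converges in law to a perturbed diffusion. For the steering scenarios of a field $u$, the limit has $u_\tau=u(Y_\tau)$.*

PROOF. Constants in this proof may depend on $P,\beta,\rho$. In intrinsic time, each occupied strategy $i$ generates revisions at rate $n^2$. Since $P$ is $C^1$, we have $p_{ij}=1/s+(\nabla V)_j/(sn)+o(1/n)$ uniformly. So strategy $i$ contributes the mean velocity $n(\bar x-e_i)+\nabla V/s+o(1)$.

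Let $I^i_\tau$ be the integral of $n$ over the times up to $\tau$ at which strategy $i$ is empty. Since $\sum_i(\bar x-e_i)=0$,
$$X_\tau=X_0+M_\tau+\int_0^\tau\nabla V(X_\xi)\,d\xi+A_\tau+\Phi_\tau+\mathrm{err}_\tau,\qquad \Phi=\sum_i(e_i-\bar x)I^i .$$
Here $M$ is a martingale with jumps $O(1/N_k)$, and $A$ is the sum of the churn jumps. The error has variation $o(1)\tau+O(\sum_iI^i_\tau/N_k)$. The vector $e_i-\bar x$ is an inward normal to the face $x_i=0$.

On that face $(x-\bar x)\cdot(e_i-\bar x)=-1/s$. Expanding the bounded quantity $|X_\tau-\bar x|^2$ therefore gives $\mathbb E\sum_iI^i_\tau=O(1+\tau)$. So the error and the time spent on the boundary both tend to zero.

Off the boundary, the covariance rate of $M$ tends to $\frac1s\sum_{i,j}(e_j-e_i)(e_j-e_i)^{\mathsf T}$. This is twice the identity on the tangent space. By the martingale central limit theorem [8, Theorem 7.1.4], $M$ converges to $\sqrt2W$. Its second moments are bounded, so the martingale property persists in the joint filtration of all the limits.

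A change of the population to the value $n$ moves the state by $\pm(e_i-x)/n$. It is followed by at least $1/(\rho n)$ intrinsic time units without churn. Hence $|A_\tau-A_\xi|\le r|\tau-\xi|+\sqrt2/N_k$, and every limit of $A$ has the form $\int u$ with $|u|\le r$.

Put $Z=X-\Phi$. Normality of $d\Phi$ gives Tanaka's inequality [19]:
$$|X_\tau-X_\xi|^2\le|Z_\tau-Z_\xi|^2+2\int_\xi^\tau(Z_\tau-Z_{\xi'})\cdot d\Phi_{\xi'} .$$
Together with the bound on the variation of $\Phi$, this shows that $X$ and $\Phi$ are tight with continuous limits. The reflection inequality passes to the limit.

In a steering scenario, a departure has mean displacement $0$ and an arrival has mean displacement $2u(x)/(\rho(N+1))$. Arrivals are $(1/N+1/(N+1))/\rho$ apart, and the accumulated variance is $O(\tau/N)$. So $A$ converges to $\int u(Y_\xi)\,d\xi$. $\square$

**LEMMA 6.** *For $\tau\ge1$, a perturbed diffusion $Y_\tau$ has a density $h_\tau$ with respect to $\pi$. For each $p<\infty$, the norm $\|h_\tau\|_p$ is bounded in terms of $p,s,\beta,\rho$. For $f\in\mathcal F$,*
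$$\mathbb Ef(Y_\tau)-\mathbb Ef(Y_1)=\int_1^\tau\mathbb E\big[\mathcal Gf(Y_\xi)+u_\xi\cdot\nabla f(Y_\xi)\big]\,d\xi. \tag{1}$$

PROOF. On a bounded time interval, Girsanov's theorem removes the drift. The likelihood ratio has moments of all orders, bounded in terms of the drift bound and the length of the interval. Under the new measure, $Y$ is reflected Brownian motion in $\Psi$ [19, 4], driven by a Brownian motion $\widetilde W$. Its transition density at time $1$ is bounded [5]. Applying this on $[\tau-1,\tau]$ and using Hölder's inequality proves the density bound.

Each $f\in\mathcal F$ lies in the domain of the Neumann Laplacian. After time $1$, Fukushima's decomposition [9, Chapter 5] gives $df(Y)=\sqrt2\,\nabla f\cdot d\widetilde W+\Delta f\,d\tau$. Under the original measure this reads
$$df(Y)=\sqrt2\,\nabla f\cdot dW+(\mathcal Gf+u\cdot\nabla f)\,d\tau .$$
By Cauchy–Schwarz against the likelihood ratio, $(\int_1^\tau|\nabla f(Y)|^2)^{1/2}$ is integrable. So the stochastic integral has mean zero. $\square$

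Call a probability density $h\in H^1$ with respect to $\pi$ a *steady state with drift $u$* if
$$\int(\nabla h-hu)\cdot\nabla f\,d\pi=0\qquad\text{for all } f\in H^1. \tag{2}$$
Its *loss* is $\int(P^*-P)h\,d\pi$.

**LEMMA 7.** *$\mathrm{Loss}(P,\beta,\rho)$ equals the loss of some steady state whose drift satisfies $|u|\le r$. For each steering field $u$, it is at least the loss of some steady state with drift $u$.*

PROOF. Choose scenarios with $N_k\to\infty$ and horizons $T_k\to\infty$ whose average losses tend to $\mathrm{Loss}(P,\beta,\rho)$. Apply Lemma 5 with $\tau_k$ uniform on $[0,T_k]$. The laws of $X^k_{\tau_k+\tau}$ and $X^k_{\tau_k}$ differ by at most $\tau/T_k$ in total variation. So the limit has the same density $h\in L^2$ at all times, and $h$ has the required loss.

Averaging $u_\xi$ over $\xi\in[1,2]$, conditionally on the position, gives a field $u$ with $|u|\le r$. By (1), $\int(\mathcal Gf+u\cdot\nabla f)h\,d\pi=0$ for $f\in\mathcal F$. Let $f$ be the projection of $h$ onto finitely many eigenfunctions. Then $\|\nabla f\|_2^2\le r\|h\|_2\|\nabla f\|_2$. Hence $h\in H^1$, and (2) follows by density.

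The second claim is the same argument applied to the steering scenarios. $\square$

### 4.2 A Level-Set Inequality

For $g\in H^1$, define $\sigma$ and $F$ by
$$\int_{\{g\in E\}}|\nabla g|\,d\pi=\int_E\sigma(k)\,dk,\qquad\int_{\{g\in E\}}|\nabla g|^2\,d\pi=\int_EF(k)\,dk$$
for Borel sets $E\subset\mathbb R$. By the coarea formula these densities exist, and $\sigma(k)$ is the $\pi$-weighted perimeter of $\{g>k\}$ inside $\Psi$. In particular, $\sigma>0$ almost everywhere between the essential infimum and supremum of $g$.

**LEMMA 8.** *If $\beta\ge1$, then every $g\in H^1$ satisfies*
$$\int_{\{\sigma>0\}}\frac{\sigma(k)}{F(k)}\,dk\ \le\ K:=C\beta^{d-1}.$$

PROOF. Let $M=\lceil\beta\rceil+s$. Cover $\Psi$ by the cells
$$Q=\{x\in\Psi:\ x_i\ge a_i/M\text{ for all }i\},\qquad a\in\mathbb Z_+^s,\quad \textstyle\sum_i a_i=M-s.$$
There are at most $C\beta^d$ cells, and each is a translate of $(s/M)\Psi$. On each cell the density of $\pi$ varies by a factor of at most $C$.

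Define $\sigma_Q$ and $F_Q$ by restricting the integrals to $Q$, and put $v(k)=\pi(g>k\mid Q)$. The relative isoperimetric inequality in a simplex gives
$$\sigma_Q\ge c\beta\,\pi(Q)\min(v,1-v)^{1-1/d}\qquad\text{when }0<v<1 .$$
Cauchy–Schwarz on $Q\cap\{k<g\le k+\delta\}$, with $\delta\to0$, gives $\sigma_Q^2\le F_Q\,\pi(Q)\,|v'|$ almost everywhere. Since $v$ is monotone,
$$\int_{\{\sigma_Q>0\}}\frac{\sigma_Q}{F_Q}\,dk\le\int_{\{\sigma_Q>0\}}\frac{\pi(Q)|v'|}{\sigma_Q}\,dk\le\frac C\beta\int_0^1\min(v,1-v)^{1/d-1}\,dv\le\frac C\beta .$$
Finally, $\sigma\le\sum_Q\sigma_Q$, and $F\ge F_Q$ for each $Q$. Summing over the cells proves the lemma. $\square$

## 5. PROOF OF THEOREM 1

**Upper bound.** The loss never exceeds $\sqrt2$, so assume $\beta\ge2$. Let $h$ be a steady state with $|u|\le r$, and form $\sigma$ and $F$ from $g=h$. Testing (2) with $f=\min(\max(h,k_1),k_2)$ gives
$$\int_{k_1}^{k_2}F(k)\,dk\le r\int_{k_1}^{k_2}k\,\sigma(k)\,dk .$$
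So $1/k\le r\sigma(k)/F(k)$ for almost every $k$ between the essential bounds of $h$. Integrate this and apply Lemma 8. Since $\int h\,d\pi=1$, we obtain
$$e^{-rK}\le h\le e^{rK}. \tag{3}$$

A cell containing a maximizer of $P$ shows that $\int_\Psi e^{V-\beta P^*}dx\ge c\beta^{-d}$. Therefore
$$\pi(\beta P^*-V\ge k)\le C\beta^de^{-k}. \tag{4}$$
By Lemma 7, (3) and (4),
$$\beta\,\mathrm{Loss}(P,\beta,\rho)\le\int_0^\infty\min\{1,\ C\beta^de^{rK-k}\}\,dk\le C\big(\log\beta+\rho\beta^{d-1}\big).$$
Since $d-2=s-3$, this is the upper bound.

**Lower bound.** Fix a smooth function $b$ with values in $[0,1]$, equal to $1$ for $|y|\le1/2$ and to $0$ for $|y|\ge1$.

We first obtain the term that does not involve churn. Let $z=\min\{R,\ \log(2+\beta)/(2\beta)\}$ and $P(x)=cz\,b((x-\bar x)/z)$, with $c\le1$ small enough that $P$ is admissible. For $u=0$ the only steady state is $h=1$.

For large $\beta$ we have $\pi(B(\bar x,z))\le Cz^d\sqrt{2+\beta}\le1/2$. For bounded $\beta$ the density of $\pi$ is bounded below. In both cases $\pi$ gives mass at least $c$ to the complement of $B(\bar x,z)$. By Lemma 7,
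$$\mathrm{Loss}(\beta,\rho)\ge c\min\{1,\ \log(2+\beta)/\beta\}. \tag{5}$$

For the churn term, define an *$L$-maze*, where $L\ge1$, to be a triple $(\Gamma,\psi,D)$ with these properties:

- $\Gamma\subset B(\bar x,R)$ is compact and connected.
- $\psi,D\in C^1(\Psi)$ have gradients bounded by $L$.
- $D\ge0$ everywhere, and $D=0$ on $\Gamma$.
- There are $p_0,p_1\in\Gamma$ with $\psi(p_0)\le1/4$ and $\psi(p_1)\ge3/4$.

Here $\Gamma$ is the corridor, $\psi$ measures progress along it, and $D$ describes its walls. Write $\mathrm{dist}(x)$ for the distance from $x$ to $\Gamma$. We use two lemmas, proved below.

**LEMMA 9.** *There are $a,C_1>0$, depending only on $s$ and $L$, with the following property. For each $L$-maze and each $\gamma\in(0,1]$, there is an admissible $P$ such that $\mathrm{Loss}(P,\beta,\rho)\ge a\gamma/4$ whenever some $w\in(0,R]$ satisfies:*

*(i) $\beta\gamma\ge C_1$;*

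*(ii) $\beta\gamma|\nabla\psi|\le\rho$ on $\{\mathrm{dist}\le2w\}$;*

*(iii) $\beta^{2d-2}\int_{\{\mathrm{dist}>w\}}e^{-a\beta D}|\nabla\psi|^2\,dx\le1/C_1$.*

**LEMMA 10.** *Let $d\ge2$. There is $L=L(s)$ such that, for every sufficiently small $w=2^{-J}$, some $L$-maze satisfies $D\ge\mathrm{dist}/2$ on $\{\mathrm{dist}\ge w\}$ and, everywhere,*
$$|\nabla\psi|\le L\,w^{d-1}(1+\mathrm{dist}/w)^{2d}. \tag{6}$$

**Completing the proof of Theorem 1.** Put $\gamma=\min\{1,c\rho\beta^{d-2}\}$, with $c$ small. We show that $\mathrm{Loss}(\beta,\rho)\ge c\gamma$, which together with (5) proves the theorem. If $\beta$ or $\beta\gamma$ is bounded by a constant, this already follows from (5). So assume that $\beta$ is large and that (i) holds.

If $d=1$, take $\Gamma=B(\bar x,R)$, $D=0$ and $w=R$. Let $\psi$ be a fixed smooth step whose gradient vanishes outside $\Gamma$. Then (ii) holds, and the integral in (iii) is zero.

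If $d\ge2$, use Lemma 10 with $w\in[A/\beta,2A/\beta]$, where $A$ is a constant. The left side of (iii) is at most
$$CA^{2d-2}\sup_{z\ge1}e^{-aAz/2}(1+z)^{4d}.$$
This tends to zero as $A\to\infty$, so we can fix $A=A(s)$ such that (iii) holds. By (6), $|\nabla\psi|\le C\beta^{1-d}$ on $\{\mathrm{dist}\le2w\}$, which gives (ii). Lemma 9 now applies in both cases. $\square$

### 5.1 Proof of Lemma 9

We write $V=U-g$, where $g$ is a tilt along the corridor. The churn cancels the tilt, so the population behaves approximately as if its potential were $U$.

**The potential.** Fix a smooth $\theta:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Let $\delta=\min\{R,1/(24L)\}$. Then $\theta(\psi)=i$ on $B(p_i,2\delta)$ for $i=0,1$, so these two balls are disjoint. Put
$$b_i=b\Big(\frac{x-p_i}{\delta}\Big),\qquad\chi=1-b\Big(\frac{x-p_0}{2\delta}\Big)-b\Big(\frac{x-p_1}{2\delta}\Big),\qquad G=a\beta\gamma,$$
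$$U=-a\beta\chi D+Gb_0+\tfrac32Gb_1,\qquad g=G\,\theta(\psi),\qquad P=(U-g)/\beta .$$
The potential $P$ does not depend on $\beta$, $\rho$ or $w$. Choose $a=a(s,L)$ so small that $|\nabla U|,|\nabla g|\le\beta/2$ and $a\sup|\theta'|\le1/(4s)$. Then $P$ is admissible, and
$$V(p_0)=G,\qquad V\le G/2\ \text{ outside }B(p_0,\delta). \tag{7}$$

**The churn.** Let $\zeta:\Psi\to[0,1]$ be continuous, equal to $1$ on $\{\mathrm{dist}\le w\}$ and to $0$ on $\{\mathrm{dist}\ge2w\}$. By (ii), $u=\zeta\nabla g$ is a steering field. Take any steady state with drift $u$, and let $m$ be its density with respect to Lebesgue measure.

Put $\varphi=me^{-U}$. By (3), $\varphi$ is bounded above and away from zero. Equation (2) becomes
$$\int e^U\big(\nabla\varphi-\varphi\,(u-\nabla g)\big)\cdot\nabla f\,dx=0 .$$
Take $f=-1/\varphi$ and apply Cauchy–Schwarz. Wherever $\nabla g\ne0$ we have $U=-a\beta D$, so (iii) gives
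$$\int e^U|\nabla\log\varphi|^2dx\le\int e^U|u-\nabla g|^2dx\le\frac{CG^2}{C_1\beta^{2d-2}}. \tag{8}$$

**Comparing the two ends.** The set $\Gamma^+=\Gamma\cup B(p_0,\delta)\cup B(p_1,\delta)$ is connected, and $U\ge0$ on it. Any two of its points are joined by a chain of distinct grid cubes $Q_j$ of side $1/\beta$, each meeting $\Gamma^+$ and touching the next. For large $C_1$, the fivefold enlargements of these cubes lie in the interior of $\Psi$. On the triples $3Q_j$ we have $U\ge-C$.

By the Poincaré inequality, the averages of $\log\varphi$ over $Q_j$ and $Q_{j+1}$ differ by at most $C\beta^{d-1}\int_{3Q_j}|\nabla\log\varphi|$. The triples have bounded overlap. By Cauchy–Schwarz and (8), these differences sum to at most $CG/\sqrt{C_1}$.

Next, $m$ is a positive weak solution of $\operatorname{div}(\nabla m-(\nabla V+u)m)=0$, and $|\nabla V+u|\le2\beta$. After rescaling by $\beta$, Harnack's inequality [10, Theorem 8.20] bounds the oscillation of $\log m$ on each $Q_j$ by $C$. The same holds for $\log\varphi$. Thus, for large $C_1$,
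$$\operatorname{osc}_{\Gamma^+}\log\varphi\le C+G/4 .$$

Now $U\le G$ on $B(p_0,\delta)$, while $U=3G/2$ on $B(p_1,\delta/2)$. Hence
$$\int_{B(p_0,\delta)}m\ \le\ Ce^{-G/4}\int_{B(p_1,\delta/2)}m\ \le\ \frac12,$$
because $G\ge aC_1$ and $C_1$ is large. By (7), the loss of this steady state is at least $G/(4\beta)=a\gamma/4$. Lemma 7 completes the proof. $\square$

### 5.2 Proof of Lemma 10

The Hilbert ordering [1] lists the points of $\{0,\dots,2^J-1\}^d$ so that consecutive points are neighbors and each dyadic subcube is listed consecutively. We stretch this grid so that larger subcubes are separated by wider gaps.

For $j\ge0$ let
$$\ell_j=2^{j/2}w+(2^jw)^d .$$
On each axis, put a gap of length $\ell_j$ between grid values $k-1$ and $k$, where $2^j$ is the largest power of two dividing $k$. Since $d\ge2$, the total length of an axis is
$$\sum_{j<J}2^{J-j-1}\ell_j=\frac12\sum_{j<J}2^{-j/2}+\frac12\sum_{j<J}2^{-(J-j)(d-1)}<3 .$$
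Let $\Gamma(t)$, for $0\le t\le2^{Jd}-1$, be the polygonal path that visits the stretched grid points in Hilbert order at integer times. We claim that
$$|\Gamma(t)-\Gamma(t')|<\ell_j/2\quad\Longrightarrow\quad|t-t'|\le2^{jd}+1. \tag{9}$$

To prove this, round the two points coordinate by coordinate. If their coordinates lie strictly inside the same gap, round both down. Otherwise round each to a nearest grid value. Each point has at most one non-grid coordinate, so it is rounded to an endpoint of its own edge.

Suppose a gap of length at least $\ell_j$ separated the rounded coordinates. They would then have been rounded to nearest values, so the midpoint of the gap would lie between the original coordinates. Both would thus lie strictly inside the gap, a contradiction. Hence the rounded points belong to one dyadic subcube of side $2^j$, which proves (9).

Define $\psi_0(\Gamma(t))=t/(2^{Jd}-1)$, and consider two points of $\Gamma$ at distance $z$.

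- If $z<\ell_0/2$, they round to the same vertex. Their edges are equal, opposite or perpendicular, so their $\psi_0$-values differ by at most $Cw^{d-1}z$.
- Otherwise take the least $j$ with $z<\ell_j/2$. By (9), their values differ by at most $C(2^jw)^d$. Since $\ell_{j-1}\le2z$, we have both $(2^jw)^d\le Cz$ and $2^j\le8(z/w)^2$.

In both cases the difference is at most $z\,\omega(z)$, where
$$\omega(z)=C\min\{1,\ w^{d-1}(1+z/w)^{2d}\}.$$
Shrinking $\Gamma$ into $B(\bar x,R)$ changes only the constant.

Let $\psi$ be the Whitney extension of $\psi_0$ [16, Section VI.2]. It is continuous, and off $\Gamma$ it equals $\sum_k\psi_0(q_k)\phi_k$. Here $(\phi_k)$ is a smooth partition of unity with bounded overlap, and $q_k\in\Gamma$. On the support of $\phi_k$ we have $|\nabla\phi_k|\le C/\mathrm{dist}$ and $|x-q_k|\le C\,\mathrm{dist}$. Since $\sum_k\nabla\phi_k=0$ and $\omega$ is nondecreasing,
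$$|\nabla\psi|\le C\,\omega(C\,\mathrm{dist})\qquad\text{off }\Gamma. \tag{10}$$

So $\psi$ is $C$-Lipschitz and satisfies (6) almost everywhere. Mollifying at scale $w$ makes it smooth and preserves both bounds up to constants. The values $0$ and $1$ at the ends of $\Gamma$ move by at most $Cw\le1/4$. Finally, let $D$ be the mollification of $(\mathrm{dist}-w/4)_+$ with radius $w/4$. $\square$

## 6. PROOF OF THEOREM 3

**Part (a).** Assouad [2] proved that $[0,1]$ with the metric $|t-t'|^p$ embeds bi-Lipschitzly in $\mathbb R^d$ whenever $1/d<p<1$. Since $d\ge3$, we may take $p=2/5$. This gives an arc $\Gamma\subset B(\bar x,R)$ with $|t-t'|\le C|\Gamma(t)-\Gamma(t')|^{5/2}$.

Let $\psi$ be the Whitney extension of $\Gamma(t)\mapsto t$. Estimate (10), now with $\omega(z)=Cz^{3/2}$, gives $|\nabla\psi|\le C\,\mathrm{dist}^{3/2}$. Also $|\psi(x)-\psi(y)|\le C|x-y|^{5/2}$ for $y\in\Gamma$, so $\psi\in C^1$.

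The regularized distance [16, Section VI.2] is comparable to $\mathrm{dist}$, is smooth off $\Gamma$, and has bounded gradient. Let $D$ be its $5/4$-th power. Then $(\Gamma,\psi,D)$ is an $L$-maze with $L=L(s)$.

Apply Lemma 9 with $\gamma=1$ and $w=\beta^{-3/4}$. The left side of (ii) is at most $C\beta^{-1/8}$. The left side of (iii) is at most $C\beta^{2d-2}\exp(-c\beta^{1/16})$. So for each $\rho>0$, all three conditions hold once $\beta$ is large.

**Part (b).** Let $x^*$ maximize $P$, and let $m$ be the Lebesgue density of the steady state from Lemma 7. Test (2) with $f=|x-x^*|^2/2$:
$$\int\nabla m\cdot(x-x^*)\,dx=\int m\,(\nabla V+u)\cdot(x-x^*)\,dx .$$
Integrate the left side by parts. The boundary term is nonnegative because $\Psi$ is convex, so the left side is at least $-d$. By concavity of $P$, the right side is at most $-\beta\,\mathrm{Loss}(P,\beta,\rho)+2\rho$. $\square$

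## 7. PROOF OF THEOREM 4

Let $S_\tau=e^{\tau\mathcal G}$ and $q=1+1/\beta$. The conjugate exponent of $q$ is $\beta+1$. Put
$$\kappa(\tau)=\sup\{\|\nabla S_\tau f\|_q:\ f\in L^2,\ \|f\|_q\le1\}.$$

**LEMMA 11.** *For $\beta\ge2$, we have $\int_0^\infty\kappa(\tau)\,d\tau\le C\beta^s$.*

We deduce the theorem first. Choose its constant $c$ so that $r\int\kappa\le1/2$. Solving (1) for each eigenfunction gives, for $f\in\mathcal F$,
$$\mathbb Ef(Y_\tau)=\mathbb E\,S_{\tau-1}f(Y_1)+\int_0^{\tau-1}\mathbb E\big[u_{\tau-\xi}\cdot\nabla S_\xi f(Y_{\tau-\xi})\big]\,d\xi .$$
By duality,
$$\|h_\tau\|_{\beta+1}\le\|S_{\tau-1}h_1\|_{\beta+1}+r\int_0^{\tau-1}\kappa(\xi)\,\|h_{\tau-\xi}\|_{\beta+1}\,d\xi .$$
The semigroup maps $L^1$ to $L^\infty$ and has a spectral gap. So the first term on the right tends to $1$, uniformly in $h_1$.

Let $H(\tau)$ be the supremum of $\|h_{\tau'}\|_{\beta+1}$ over all $\tau'\ge\tau$ and all perturbed diffusions. It is finite for $\tau\ge1$ by Lemma 6. The last inequality gives $H(\infty)\le1+H(\infty)/2$. Hence $H(T_0)\le3$ for some $T_0$.

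By Cauchy–Schwarz and (4), every perturbed diffusion satisfies
$$\Pr\big(\beta P^*-V(Y_{T_0})\ge k\big)\le C\beta^{d/2}e^{-k/2}.$$
Therefore $\mathbb E[P^*-P(Y_{T_0})]\le C_2\log\beta/\beta$, with $C_2=C_2(s)$.

Suppose that no $N_0$ works with the constant $C_2+1$. Then there are violating scenarios with $N_k\to\infty$, at times $\tau_k\ge T_0$. Shifting them by $\tau_k-T_0$ and applying Lemma 5 contradicts the last bound. $\square$

### 7.1 Proof of Lemma 11

Stein's interpolation theorem [17, Chapter III] extends a symmetric Markov semigroup to analytic contractions on $L^q$ in the sector $|\arg z|<\frac\pi2(1-|2/q-1|)$. For our $q$ this angle is at least $c/\beta$. Cauchy's estimate gives
$$\|\mathcal GS_\tau f\|_q\le\frac{C\beta}{\tau}\|f\|_q. \tag{11}$$
From now on let $\|f\|_q\le1$ and $g=S_\tau f$.

**Short times.** By splitting $f$ into its positive and negative parts and adding a small constant, we may assume that $g$ is bounded away from zero. Hölder's inequality and integration by parts give
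$$\|\nabla g\|_q^2\le\|g\|_q^{2-q}\int g^{q-2}|\nabla g|^2d\pi\le\frac{\|g\|_q\,\|\mathcal Gg\|_q}{q-1}.$$
By (11), $\kappa(\tau)\le C\beta/\sqrt\tau$. So $\int_0^1\kappa\le C\beta$.

**Long times.** Form $\sigma$ and $F$ from $g$. Testing $\mathcal Gg$ against $\min(\max(g,k_1),k_2)-k_1$ shows that $F\le\|\mathcal Gg\|_1$ almost everywhere. Lemma 8 and (11) then give
$$\|\nabla g\|_1=\int\sigma\,dk\le K\|\mathcal Gg\|_1\le C\beta^d/\tau .$$

The density of $\pi$ lies between $e^{-C\beta}$ and $e^{C\beta}$. So the Poincaré and Nash inequalities of $\Psi$ hold for $\pi$ with constants $e^{C\beta}$. For $\tau\ge1$ they give
$$\|\nabla g\|_2\le e^{C\beta}\exp(-\tau e^{-C\beta}).$$

With $\eta=2/(\beta+1)$ we have $\|\cdot\|_q\le\|\cdot\|_1^{1-\eta}\|\cdot\|_2^\eta$ and $e^{C\beta\eta}\le C$. Therefore
$$\int_1^\infty\kappa\,d\tau\le C\beta^d\int_0^\infty\tau^{\eta-1}\exp(-\eta\tau e^{-C\beta})\,d\tau\le\frac{C\beta^d}{\eta}\,(\eta e^{-C\beta})^{-\eta}\le C\beta^{d+1}.$$
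Since $d+1=s$, the lemma follows. $\square$

## 8. CONCLUSION

The modified logit-response obeys an uncertainty principle exactly when there are at least three strategies. The trade-off is polynomial, with exponent $s-2$. From four strategies on, excessive rationality is harmful in the worst case.

Two questions remain open. For the guarantee at every late time, our bounds place the exponent of $\varepsilon$ between $s-2$ and $s$. Also, our lower bounds let newcomers see the current shares. The upper bounds apply as well when arrival and departure strategies are fixed in advance, which is how the proof in [15] treats them, but we do not know whether they are sharp in that case.
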